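# On the Optimal Sample Complexity for Best Arm Identification with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best arm identification among $n$ stochastic arms when the number of samples has a hard limit. No single algorithm is best on all instances in this setting, so the question is which error guarantees can hold simultaneously. We answer it up to universal constants, for every $n$ and every budget. Prescribe an error probability for each instance, in any way that is monotone in the gaps, leaving some instances unconstrained if desired. We show that the least budget meeting the prescription is, up to constants, the sum of two explicit terms. One is governed by the gap entropy of Chen and Li. The other counts the samples each arm needs in case it is the best. One elimination algorithm attains the sum.

As an application, we show that the well-known $\ln n$ penalty of the fixed-budget setting is one case of an integral test. Let $H$ be the sum of the inverse squared gaps and $\mathsf{Ent}$ the gap entropy. Error $e^{-x}$ after $O(H(\mathsf{Ent}+x\psi(x)))$ samples is attainable for all $x$ at once, uniformly in $n$, if and only if $\int^\infty dx/(x\psi(x))<\infty$.

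## 1 Introduction

Best arm identification is the basic pure exploration problem for stochastic bandits.

**Definition 1.1.** An instance consists of $n\ge2$ arms with 1-sub-Gaussian rewards and unknown real means $\mu_{[1]}>\mu_{[2]}\ge\dots\ge\mu_{[n]}$, presented in an unknown order. An algorithm samples arms adaptively and then names the best one. It has *budget* $T$ if it never takes more than $T$ samples. It is *$\delta$-correct* if it answers correctly with probability at least $1-\delta$ on every instance.

The *gap vector* is $\Delta=(\Delta_2,\dots,\Delta_n)$, where $\Delta_i=\min(1,\mu_{[1]}-\mu_{[i]})$. It lies in the set $\mathcal D$ of nondecreasing vectors in $(0,1]^{n-1}$. We compare vectors coordinatewise, and write $\Delta\vee\eta$ for the vector with entries $\max(\Delta_i,\eta)$.

**Definition 1.2** (Gap entropy [5]). For $r\ge0$, let $G_r=\{i:2^{-r}\le\Delta_i<2^{-r+1}\}$ and $H_r=\sum_{i\in G_r}\Delta_i^{-2}$. Put
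$$H(\Delta)=\sum_rH_r,\qquad \mathsf{Ent}(\Delta)=\sum_{r:\,H_r>0}\frac{H_r}{H}\ln\frac H{H_r}.$$

Chen and Li [5] conjectured that the instance-wise expected sample complexity of $\delta$-correct algorithms is $\Theta(H(\ln\delta^{-1}+\mathsf{Ent}))$. They also conjectured that one algorithm attains it up to an additive term $\Delta_2^{-2}\ln\ln\Delta_2^{-1}$. After progress by Chen, Li and Qiao [6], both claims were proved by Aronow, Kallus and Lopatto [1] and by Yao, Zhao and Zhou [15].

The fixed-budget setting is less well understood. The standard algorithms [2, 9] lose a factor $\ln n$ (see Table 1). Carpentier and Locatelli [4] proved that this loss cannot be avoided in a guarantee of the form $\exp(-cT/H)$. Their result excludes one guarantee. It does not say which others are possible, or how many samples are needed before the error starts to fall.

| Source | Tuned to | Budget sufficient for error $\delta$ |
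|---|---|---|
| UCB-E [2] | $H$ | $H(\ln\delta^{-1}+\ln H)$ |
| Successive Rejects [2] | nothing | $H^\ast\ln n\,(\ln\delta^{-1}+\ln n)$ |
| Sequential Halving [9] | nothing | $H^\ast\ln n\,(\ln\delta^{-1}+\ln\ln n)$ |
| Corollary 1.5 | $\delta$ | $H(\ln\delta^{-1}+\mathsf{Ent})$ |
| Theorem 1.6 | nothing | $H\big(\ln\delta^{-1}\min\{\ln n,(\ln\ln\delta^{-1})^2\}+\mathsf{Ent}\big)$ |

*Table 1: Upper bounds, without constant factors. Here $H^\ast=\max_i i\Delta_i^{-2}$, so $H^\ast/2\le H\le H^\ast\ln n$.*

We treat the guarantee itself as the input to the problem.

**Definition 1.3.** A *target* is a nondecreasing function $f:\mathcal D\to\{0\}\cup[3,\infty)$. An algorithm *attains* $f$ if it errs with probability at most $e^{-f(\Delta)}$ on every instance. Let $\mathsf{Bud}(f)$ be the least budget of an algorithm that attains $f$.

Monotonicity says that the promise does not weaken when the gaps grow. The value $0$ promises nothing, and the cutoff at $3$ restricts attention to error probabilities below about $5\%$. We assume no continuity or homogeneity.

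### 1.1 Our Contributions

For a target $f$, define
$$w_i(\Delta)=\sup_{\Delta_i\le\eta\le1}\frac{f(\Delta\vee\eta)}{\eta^2},\qquad 
\mathsf K(f)=\sup_{\Delta\in\mathcal D}\sum_{i=2}^nw_i(\Delta),\qquad 
\mathsf E(f)=\sup_{\Delta:\,f(\Delta)>0}H(\Delta)\,\mathsf{Ent}(\Delta).$$
Empty suprema are $0$. Our main result is the following.

**Theorem 1.4.** For every $n\ge2$ and every target $f$,
$$\mathsf{Bud}(f)=\Theta\big(\mathsf K(f)+\mathsf E(f)\big).$$
The implied constants are universal. The lower bound already holds for unit-variance Gaussian arms with means in $[-1,1]$.

The quantity $w_i$ has a simple meaning. An arm that appears to trail by $\Delta_i$ might really lead by $\eta$. In that case the target demands error at most $e^{-f(\Delta\vee\eta)}$, so the arm is owed about $f(\Delta\vee\eta)/\eta^2$ samples. The theorem says that these debts and the gap entropy are the only obstructions.

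#### 1.1.1 Upper Bounds

If one confidence level is fixed in advance, neither the factor $\ln n$ nor the iterated logarithm is needed.

**Corollary 1.5.** Let $\delta\le e^{-3}$. For every $T$, there is an algorithm with budget $O(T)$ that errs with probability at most $\delta$ on all instances with $H(\ln\delta^{-1}+\mathsf{Ent})\le T$. Conversely, for every $\Delta$, error at most $\delta$ on all instances with gap vector at least $\Delta$ requires budget $\Omega\big(H(\Delta)(\ln\delta^{-1}+\mathsf{Ent}(\Delta))\big)$.

The extra cost of a fixed budget therefore comes from serving many confidence levels at once. We determine this cost. Let $\psi$ be continuous and nondecreasing on $[3,\infty)$, with $\psi(3)=1$. Put
$$\mathsf T_\psi(\Delta,x)=H(\Delta)\big(\mathsf{Ent}(\Delta)+x\psi(x)\big),\qquad 
\Psi_n=\sum_{j=0}^{\lfloor\log_2n\rfloor}\frac1{\psi(3\cdot2^j)}.$$

**Theorem 1.6.** Consider the following requirement: for every instance, every $x\ge3$ and every $t\ge\rho\,\mathsf T_\psi(\Delta,x)$, the arm recommended after $t$ samples is wrong with probability at most $e^{-x}$.

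A single algorithm, which is not told $t$, meets the requirement with $\rho=O(\Psi_n)$. Meeting it requires $\rho=\Omega(\Psi_n)$, even if a different algorithm is allowed for each $t$. In particular, $\rho$ can be bounded independently of $n$ if and only if
$$\int_3^\infty\frac{dx}{x\,\psi(x)}<\infty .$$

The choice $\psi\equiv1$ recovers the factor $\ln n$ of [4]. For $\psi\propto\ln x$ the optimal factor is $\Theta(\ln\ln n)$, and for $\psi\propto\ln^2x$ it is constant. Thus, with $u=t/H$, error $\exp(-\Omega(u/\ln^2u))$ is possible for all $n$ once $u$ exceeds a constant multiple of $1+\mathsf{Ent}$. Error $\exp(-\Omega(u/\ln u))$ is not. The last row of Table 1 uses $\psi(x)=\min\{\log_2n,(\ln x/\ln3)^2\}$.

**Technical novelty.** An elimination algorithm should work at confidence $e^{-f(\Delta)}$, but it does not know $\Delta$. Ours maintains a vector $U\ge\Delta$ and works at confidence $e^{-f(U)}$. Each decision either halves the set of arms or halves an initial segment of $U$. As a result, every intermediate value of $U$ equals $V\vee\eta$ for some $\eta$, where $V$ is the final value. The cost of all the overestimated confidence levels is then bounded by $O(\sum_iw_i(V))$, which is the lower bound evaluated at a vector that the algorithm itself constructed.

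Several ingredients are borrowed. Halving comes from [8, 9], and testing the gap distribution before eliminating comes from [5]. Allotting failure probability in proportion to cost was suggested in [5] and implemented in [6].

#### 1.1.2 Lower Bounds

The bound for $\mathsf K$ raises one arm above the best, as in [4]. For $\mathsf E$, the fixed-confidence theorems do not apply directly, because a fixed-budget algorithm may fail on hard instances. We give a direct proof that combines the stopping-time windows of [5] with a form of the random sub-instances of [5, 6].

**On stopping times.** The same quantities constrain the tails of $\delta$-correct algorithms.

**Theorem 1.7.**

1. Let $f$ be a target. Suppose a $0.01$-correct algorithm halts within $T$ samples with probability at least $1-e^{-f(\Delta)}$ on every instance. Then $\mathsf{Bud}(f)=O(T)$.
2. For every $\psi$ as above and every $\delta<0.1$, there is a $\delta$-correct algorithm that, for each $x\ge3$, halts with probability at least $1-e^{-x}$ within $O\big(\Psi_n\mathsf T_\psi(\Delta,x)+H(\ln\delta^{-1}+\ln\ln(eH))\big)$ samples.

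### 1.2 Other Related Work

**Large budgets.** Qin [13] posed optimal fixed-budget identification as an open problem. Komiyama, Tsuchiya and Honda [12] describe minimax error exponents for general hardness measures through variational problems. Komiyama, Jang and Honda [11] give algorithms within a constant factor of such exponents. Degenne [7] studies when no algorithm can match the best static allocation on every instance, and Wang, Tzeng and Proutiere [14] sharpen the exponents of rejection algorithms.

Our term $\mathsf K$ is an explicit, one-arm-at-a-time relative of the allocation conditions in [7, 12]. These works focus on the exponent as $T\to\infty$, where gap entropy is invisible. Theorem 1.4 holds at every finite budget, uniformly in $n$.

**Reductions.** Balagopalan et al. [3] convert fixed-confidence algorithms into fixed-budget ones with a logarithmic loss. For unstructured arms, Theorem 1.6 identifies the loss that is unavoidable.

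## 2 Preliminaries

The average of $N$ samples from an arm exceeds its mean by $\varepsilon$ with probability at most $e^{-N\varepsilon^2/2}$. The same bound holds for the lower tail.

We use change of distribution in the following form, as in [5].

**Lemma 2.1.** Let $I$ and $I'$ be unit-variance Gaussian instances, with ties allowed, that differ only by a shift of size $s$ in the mean of one arm. Let an algorithm with finite budget sample that arm $\tau$ times. If an event $F$ determined by the run has $\Pr_I[F]\ge1/2$, then
$$\Pr_{I'}[F]\ge\tfrac14\exp(-s^2\,\mathbb E_I\tau).$$

*Proof.* Let $p=\Pr_I[F]$ and $p'=\Pr_{I'}[F]$. By [10, Lemma 1], $\frac{s^2}2\mathbb E_I\tau$ is at least the binary relative entropy of $p$ with respect to $p'$. This is at least $p\ln(1/p')-\ln2$. ∎

The next lemma collects what we need about gap entropy.

**Lemma 2.2.** Fix $b>0$, and let $\phi(h)=h\ln(e+b/h)$ with $\phi(0)=0$.

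(a) $\phi$ is increasing and subadditive, and $\phi(\alpha h)\le2\sqrt\alpha\,\phi(h)$ for $0<\alpha\le1$.

(b) Let $\bar H_r=4^r\,|\{i:\Delta_i<2^{-r+1}\}|$. Then $\sum_{r\ge0}\phi(\bar H_r)\le16\big(H\,\mathsf{Ent}+\phi(H)\big)$.

(c) If $\Delta\ge\Delta'$, then $H(\Delta)\mathsf{Ent}(\Delta)\le16H(\Delta')(\mathsf{Ent}(\Delta')+2)$.

*Proof.* (a) The derivative of $\phi$ is positive, and $\phi(h)/h$ is decreasing. Also $\phi(\alpha h)\le\alpha(1+\ln\alpha^{-1})\phi(h)$, and $\sqrt\alpha(1+\ln\alpha^{-1})\le2$.

(b) Since $|G_s|\le4^{1-s}H_s$, we have $\bar H_r\le4\sum_{s\ge r}4^{r-s}H_s$. By (a), $\phi(\bar H_r)\le8\sum_{s\ge r}2^{r-s}\phi(H_s)$. Summing over $r$ gives at most $16\sum_s\phi(H_s)$. Now use $\ln(e+b/H_s)\le\ln(e+b/H)+\ln(H/H_s)$.

(c) Take $b=H(\Delta')\ge H(\Delta)$. Then $H(\Delta)\mathsf{Ent}(\Delta)\le\sum_r\phi(H_r(\Delta))$, and $H_r(\Delta)\le\bar H_r(\Delta')$. Apply (b) to $\Delta'$, noting that $\phi(b)\le2b$. ∎

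## 3 An Optimal Upper Bound

### 3.1 Building Blocks

Let $S$ be a set of $m\ge2$ arms with means $\nu_1\ge\dots\ge\nu_m$, and let $N\ge1$ be an integer. Every sampling step below uses fresh samples. Neither procedure takes an accuracy or a confidence parameter.

**1. Estimating the maximum.** $\mathsf{EstMax}(S,N)$ is a form of median elimination [8]. In round $j=1,2,\dots$, it samples each remaining arm $Nj^5$ times and keeps the empirically better half, rounded up. When one arm remains, it returns the average $u$ of $N$ samples from that arm.

**Lemma 3.1.** $\mathsf{EstMax}$ takes $O(mN)$ samples. For every $\varepsilon>0$,
$$\Pr[\,|u-\nu_1|>\varepsilon\,]\le8e^{-N\varepsilon^2/128}.$$

*Proof.* Round $j$ has at most $4m2^{-j}$ arms, which gives the sample bound.

Put $y=N\varepsilon^2/128$ and $\varepsilon_j=\varepsilon/(8j^2)$. We may assume $e^{-y}\le1/2$. Suppose the largest remaining mean drops by more than $2\varepsilon_j$ in round $j$. Then either the top arm was underestimated by $\varepsilon_j$, or at least half of the arms were overestimated by $\varepsilon_j$. By Markov's inequality, this has probability at most $3e^{-jy}$.

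Hence the total drop is at most $2\sum_j\varepsilon_j<\varepsilon/2$, except with probability $6e^{-y}$. The final average is off by more than $\varepsilon/2$ with probability at most $2e^{-y}$. ∎

**2. Trial halving.** $\mathsf{Trial}(S,N)$ samples each arm of $S$ exactly $N$ times. Let $S'$ consist of the $\lceil m/2\rceil$ empirically best arms, and let $v$ be the largest empirical mean in $S\setminus S'$. The procedure computes $u=\mathsf{EstMax}(S,N)$ and returns $(g,S')$, where $g=u-v$.

We call $mN$ the *weight* of the trial. A trial takes at most $c_1mN$ samples, for a universal constant $c_1$.

**Lemma 3.2.** Let $q=\lceil m/4\rceil+1$, and fix an arm $a\in S$ with mean $\nu_1$. For every $\varepsilon>0$, the following both hold with probability at least $1-13e^{-N\varepsilon^2/128}$:

(a) $\nu_1-\nu_q\le g+2\varepsilon$;

(b) if $g>2\varepsilon$, then $a\in S'$.

*Proof.* Suppose $v>\nu_q+\varepsilon$. Then $\lceil m/2\rceil+1$ arms have empirical mean above $\nu_q+\varepsilon$, and at most $q-1$ of them have true mean above $\nu_q$. So more than $m/4$ arms are overestimated by $\varepsilon$. By Markov's inequality, this has probability at most $4e^{-N\varepsilon^2/2}$.

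Thus, with the stated probability, $v\le\nu_q+\varepsilon$, $|u-\nu_1|\le\varepsilon$, and the empirical mean of $a$ is at least $\nu_1-\varepsilon$. The first two facts give (a). If $g>2\varepsilon$, then $v<\nu_1-\varepsilon$, which gives (b). ∎

### 3.2 The Algorithm

The inputs are a target $f$, a weight limit $B$, and an offset $\ell\ge0$. The offset is $0$ except in Theorem 1.7. Let $c_0=2^{13}$.

> **Algorithm** $\mathsf{TargetElim}(f,\ell,B)$
>
> Set $S\leftarrow$ all arms, $\eta\leftarrow1$ and $U\leftarrow(1,\dots,1)\in\mathcal D$.
>
> While $|S|>1$, run the following *phase*.
>
> 1. Set $m\leftarrow|S|$, $q\leftarrow\lceil m/4\rceil+1$, $N\leftarrow1$ and $(g,S')\leftarrow\mathsf{Trial}(S,N)$.
> 2. Repeatedly apply the first rule whose condition holds.
>    - **Resample.** If $N\eta^2<c_0\big(f(U)+\ell+\ln\frac{13B}{mN}\big)$, set $N\leftarrow2N$ and $(g,S')\leftarrow\mathsf{Trial}(S,N)$.
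>    - **Refine.** If $g\le\eta/4$, set $\eta\leftarrow\eta/2$, and then $U_i\leftarrow\eta$ for $2\le i\le q$.
>    - **Halve.** Otherwise, set $S\leftarrow S'$ and end the phase.
>
> Return the remaining arm. If a requested trial would raise the total weight above $B$, *give up* instead of running it.

The algorithm takes at most $c_1B$ samples. It always terminates, because the logarithm in the first rule is at least $\ln13$, so only finitely many refinements can follow one trial.

At all times $U\in\mathcal D$ and $U_2=\dots=U_q=\eta$. Neither $q$ nor $\eta$ ever increases.

### 3.3 Analysis

Each phase reduces $m$ to at most $2m/3$. This lets us compare sums over phases with sums over arms.

**Lemma 3.3.** If $z_2\ge\dots\ge z_n\ge0$, then $\sum_{\text{phases}}m\,z_q\le12\sum_{i=2}^nz_i$.

*Proof.* By linearity, it suffices to take $z_i=\mathbf 1\{i\le j\}$. A phase with $q\le j$ has $m\le4(j-1)$. The sizes of such phases therefore sum to at most $12(j-1)$. ∎

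**Proposition 3.4.** There is a universal constant $C_1$ with the following property. Let $M\ge\mathsf K(f)+\mathsf E(f)$ be positive and finite, and let $B=C_1M$. On an instance with gap vector $\Delta$, the following both hold with probability at least $1-e^{-f(\Delta)-\ell}$:

1. $\mathsf{TargetElim}(f,\ell,B)$ does not return a suboptimal arm.
2. If $f(\Delta)>0$ and $\ell H(\Delta)\le M$, it does not give up.

*Proof.* Put $x=f(\Delta)+\ell$.

*The good event.* Call a trial with parameters $m,N$ *good* if the conclusions of Lemma 3.2 hold with
$$\varepsilon^2=\frac{128}{N}\Big(x+\ln\frac{13B}{mN}\Big).$$
Given the past, a trial fails to be good with probability at most $e^{-x}mN/B$. On every run, the weights of the executed trials sum to at most $B$. Hence all trials are good with probability at least $1-e^{-x}$. We work on this event.

*Correctness.* We show by induction that $U\ge\Delta$ and that $S$ contains the best arm. Both hold initially. While they hold, we have $f(U)+\ell\ge x$ and $\Delta_q\le\nu_1-\nu_q$.

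If the first rule does not apply, the current trial therefore has $\varepsilon\le\eta/8$. Under Refine, Lemma 3.2(a) gives $\Delta_q\le g+2\varepsilon\le\eta/2$, so $U\ge\Delta$ is preserved. Under Halve, we have $g>\eta/4\ge2\varepsilon$, so the best arm survives. This proves the first claim.

*The weight of one phase.* Let $V$ be the value of $U$ when the algorithm returns or gives up. Let $\phi$ be as in Lemma 2.2, with $b=13B$. Fix a phase and put $h=m\Delta_q^{-2}$.

Consider the values of $N$, $\eta$ and $U$ just before the last request to resample in this phase. Coordinates $i>q$ never change afterwards, so $V_i=U_i\ge\eta$ for them. For $i\le q$ we have $V_i\le\eta=U_i$. Thus $U=V\vee\eta$ and $\eta\ge V_q$, which gives
$$f(U)/\eta^2\le w_q(V).$$
Since also $\eta=U_q\ge\Delta_q$, the condition for resampling implies
$$mN<c_0\Big(m\,w_q(V)+\ell h+h\ln\frac{13B}{mN}\Big).$$
If $mN>h$, the last term in parentheses is at most $\phi(h)$. Otherwise $mN\le h\le\phi(h)$. In both cases $mN\le c_0(m\,w_q(V)+\ell h+\phi(h))$.

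The total weight requested in the phase, including any refused request, is $m(1+2+\dots+2N)<4mN$. It is therefore at most
$$4c_0\big(m\,w_q(V)+\ell h+\phi(h)\big).\tag{1}$$
A phase that never asks to resample requests weight $m\le\phi(h)$, so (1) bounds it too.

*Summing over phases.* The sequence $w_i(V)$ is nonincreasing in $i$. By Lemma 3.3,
$$\sum_{\text{phases}}m\,w_q(V)\le12\,\mathsf K(f),\qquad\sum_{\text{phases}}h\le12H.$$
Next consider the phases with $q\in G_r$, numbered $j=0,1,\dots$ in order. Each has $m\le4(q-1)\le4^{1-r}\bar H_r$ and $\Delta_q^{-2}\le4^r$. So the $j$th has $h\le4(2/3)^j\bar H_r$. By Lemma 2.2,
$$\sum_{\text{phases}}\phi(h)\le\sum_r\sum_{j\ge0}8(2/3)^{j/2}\phi(\bar H_r)\le704\big(H\,\mathsf{Ent}+\phi(H)\big).$$

Now assume $f(\Delta)>0$ and $\ell H\le M$. Then $H\,\mathsf{Ent}\le M$. Taking $\eta=\Delta_i$ in the definition of $w_i$ shows that
$$\mathsf K(f)\ge f(\Delta)H(\Delta)\ge3H(\Delta),\tag{2}$$
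so $\phi(H)\le\phi(M)=M\ln(e+13C_1)$. The total requested weight is thus at most
$$4c_0M\big(728+704\ln(e+13C_1)\big).$$
This is at most $C_1M$ for a large enough universal $C_1$, so the algorithm does not give up. ∎

Take $\ell=0$ and $M=\mathsf K(f)+\mathsf E(f)$, and name an arbitrary arm upon giving up. This proves the upper bound of Theorem 1.4. The cases $M=0$ and $M=\infty$ are trivial.

## 4 A Matching Lower Bound

In this section all arms are Gaussian with variance $1$, and $\tau_i$ is the number of samples taken from arm $i$.

**Lemma 4.1.** If an algorithm with budget $T$ attains $f$, then $\mathsf K(f)\le8T$.

*Proof.* Fix $\Delta\in\mathcal D$, and let $I$ have means $\mu_1=0$ and $\mu_i=-\Delta_i$. Fix $i\ge2$ and $\eta\in[\Delta_i,1]$ with $x=f(\Delta\vee\eta)\ge3$.

Suppose first that arm $i$ is returned on $I$ with probability at most $1/2$. Form $I'$ by raising its mean to $\eta$, a shift of at most $2\eta$. In $I'$, arm $1$ has gap $\eta=\max(\Delta_i,\eta)$. Every other suboptimal arm $j$ has gap at least $\max(\Delta_j,\eta)$. So the gap vector of $I'$ is at least $\Delta\vee\eta$.

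Apply Lemma 2.1 to the event that $i$ is not returned. It gives $e^{-x}\ge\frac14\exp(-4\eta^2\mathbb E_I\tau_i)$. Since $x\ge2\ln4$, we obtain $x/\eta^2\le8\,\mathbb E_I\tau_i$. Hence $w_i(\Delta)\le8\,\mathbb E_I\tau_i$.

At most one $i\ge2$ is returned with probability above $1/2$. If there is one, then arm $1$ is returned with probability below $1/2$. Raising arm $1$ to $\eta$ also produces a gap vector at least $\Delta\vee\eta$. The same argument then gives $w_i(\Delta)\le8\,\mathbb E_I\tau_1$ for this $i$. Summing over $i$ completes the proof. ∎

For the entropy term, we make one arm a probe whose mean we can vary. If the algorithm were fast at many scales, then with the probe tied for best, its sample count would have to fall into too many different windows.

**Lemma 4.2.** Suppose an algorithm with budget $T$ errs with probability at most $0.06$ on every instance whose gap vector is at least $\Delta$. Then $H(\Delta)\mathsf{Ent}(\Delta)\le4T+11H(\Delta)$.

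*Proof.* We may assume $n\ge3$. By permuting the arms at random first, we may also assume that the algorithm is symmetric.

*A random environment.* Give arm $1$ mean $0$. For $2\le j\le n-1$, toss independent fair coins $Z_j$. Give arm $j$ mean $-\Delta_j$ if $Z_j=1$, and mean $-1$ otherwise. Arm $n$ is the probe and has mean $\theta$.

Write $P_\theta$ for the resulting law, $P^j_\theta$ for this law conditioned on $Z_j=0$, and $\tau=\tau_n$. Lemma 2.1 applies to changes of $\theta$, since the environment can be regarded as internal randomness of the algorithm.

Let $t_j$ be the expectation of $\tau_j$ under $P_{-1}$ given $Z_j=1$, and put $a_j=\Delta_j^2t_j$. Then $\sum_jt_j\le2T$. Exchanging arms $j$ and $n$ shows that $t_j$ is also the expectation of $\tau$ under $P^j_{-\Delta_j}$.

*A window for each arm.* Under both $P^j_{-\Delta_j}$ and $P^j_{\Delta_j}$, the gap vector is at least $\Delta$. Indeed, either the probe or arm $1$ has gap $\Delta_j$, arm $j$ has gap $1\ge\Delta_n$, and every other arm $i$ has gap at least $\Delta_i$. So the probe is returned with probability at most $0.06$ under the first law, and at least $0.94$ under the second.

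Let $s=\lfloor\Delta_j^{-2}/100\rfloor$. The event "$\tau\le s$ and the probe is not returned" depends on the probe only through its first $s$ samples. By Pinsker's inequality, its probabilities under the two laws differ by at most $\sqrt{s\Delta_j^2}\le0.1$. Hence
$$P^j_{-\Delta_j}[\tau\le s]\le0.06+0.1+0.06=0.22.$$
Together with Markov's inequality, this shows that the event
$$W_j=\{\Delta_j^{-2}/100<\tau\le4t_j\}$$
has probability at least $1/2$ under $P^j_{-\Delta_j}$. Moving the probe to $0$ and applying Lemma 2.1, we get
$$P_0[W_j]\ge\tfrac12P^j_0[W_j]\ge\tfrac18e^{-a_j}.\tag{3}$$
The law on the left does not depend on $j$.

*Counting overlaps.* For each $r$ with $G_r\setminus\{n\}\neq\emptyset$, choose $j(r)$ in this set to minimize $a_j$, and put $\alpha_r=a_{j(r)}$. On $W_{j(r)}$ we have $4^r<400\tau$ and $\alpha_r\ge\tau4^{-r-1}$. Using $e^{-\alpha}\le1/\alpha$, we find that whenever $\tau>0$,
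$$\sum_re^{-\alpha_r}\mathbf 1\{W_{j(r)}\}\le\sum_{r:\,4^r<400\tau}\frac{4^{r+1}}\tau<2200.$$
The left side vanishes when $\tau=0$. Taking expectations under $P_0$ and using (3) gives
$$\sum_re^{-2\alpha_r}\le17600<e^{10}.$$

*The entropy bound.* Define $H'_r$, $H'$ and $\mathsf{Ent}'$ as in Definition 1.2, but without index $n$. By Gibbs' inequality,
$$H'\,\mathsf{Ent}'\le2\sum_rH'_r\alpha_r+10H'\le2\sum_jt_j+10H'\le4T+10H.$$
Restoring index $n$ mixes the distribution $(H'_r/H')_r$ with a point mass. Hence $H\,\mathsf{Ent}\le H'\,\mathsf{Ent}'+H\ln2$, and the lemma follows. ∎

**Proof of Theorem 1.4.** The upper bound was proved in Section 3. Suppose an algorithm with budget $T$ attains $f$. Lemma 4.1 gives $\mathsf K(f)\le8T$. If $f(\Delta)>0$, then (2) gives $H(\Delta)\le8T/3$, and Lemma 4.2 applies because $e^{-3}<0.06$. Therefore $\mathsf E(f)\le34T$. ∎

## 5 On the Price of Many Confidence Levels

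The applications rest on one estimate.

**Lemma 5.1.** For every $\Delta\in\mathcal D$ and $h>0$,
$$\sum_{i=2}^n\sup\{\eta^{-2}:\Delta_i\le\eta\le1,\ H(\Delta\vee\eta)\le h\}\le h.$$

*Proof.* Let $\eta_0$ be the least $\eta\in[\Delta_2,1]$ with $H(\Delta\vee\eta)\le h$. If there is none, the sum is $0$. Otherwise the $i$th term is at most $\max(\Delta_i,\eta_0)^{-2}$, so the sum is at most $H(\Delta\vee\eta_0)$. ∎

**Proof of Corollary 1.5.** Put $x=\ln\delta^{-1}$. Let $f(\Delta)=x$ if some $\Delta'\le\Delta$ satisfies $H(\Delta')(x+\mathsf{Ent}(\Delta'))\le T$, and let $f(\Delta)=0$ otherwise. Lemma 2.2(c) gives $\mathsf E(f)\le16T$. Lemma 5.1 with $h=T/x$ gives $\mathsf K(f)\le T$. Now apply Theorem 1.4.

For the converse, take the target equal to $x$ on vectors at least $\Delta$ and to $0$ elsewhere. Apply Theorem 1.4 and (2). ∎

**Proof of Theorem 1.6.** Let $J=\lfloor\log_2n\rfloor$ and $x_j=3\cdot2^j$. Define the target
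$$f_T(\Delta)=\sup\{x\ge3:\mathsf T_\psi(\Delta',x)\le T\text{ for some }\Delta'\le\Delta\}.$$
If $f_T(\Delta)\ge x\ge3$, then $H(\Delta)\,x\psi(x)\le T$.

*Upper bound.* Lemma 2.2(c) gives $\mathsf E(f_T)\le16T$. To bound $\mathsf K(f_T)$, split the supremum defining $w_i(\Delta)$ according to the value of $f_T(\Delta\vee\eta)$.

- For $j\le J$, values in $[x_j,x_{j+1})$ force $H(\Delta\vee\eta)\le T/(x_j\psi(x_j))$. By Lemma 5.1, they contribute at most $2T/\psi(x_j)$ to $\sum_iw_i$.
- For larger values, use $H(\Delta\vee\eta)\ge(i-1)\eta^{-2}$. This gives $f_T(\Delta\vee\eta)/\eta^2\le T/((i-1)\psi(x_J))$. These values contribute at most $T(J+1)/\psi(x_J)\le T\Psi_n$.

Since $\Psi_n\ge1$, we conclude that
$$\mathsf K(f_T)+\mathsf E(f_T)\le20\Psi_nT.\tag{4}$$

For $k=1,2,\dots$, put $T_k=2^k/(20\Psi_n)$ and run $\mathsf{TargetElim}(f_{T_k},0,C_12^k)$. The first $k$ runs take at most $2c_1C_12^k$ samples. At time $t$, recommend the output of the largest $k$ with $2c_1C_12^k\le t$, or any arm if there is no such output.

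If $t\ge80c_1C_1\Psi_n\mathsf T_\psi(\Delta,x)$, this $k$ has $T_k\ge\mathsf T_\psi(\Delta,x)$. By (4) and Proposition 3.4, the recommendation is wrong with probability at most $e^{-x}$.

*Lower bound.* By Lemma 2.2(c), $\mathsf T_\psi(\Delta,x)\le17\,\mathsf T_\psi(\Delta',x)$ whenever $\Delta\ge\Delta'$. So if the requirement holds with factor $\rho$, the algorithm for $t=\lceil17\rho T\rceil$ attains $f_T$. By Lemma 4.1, it suffices to show that $\mathsf K(f_T)\ge T\Psi_n/12$ for all large $T$.

For $0\le j<J$, put
$$h_j=\frac T{6x_j\psi(x_j)},\qquad\eta_j=\sqrt{2^j/h_j}.$$
Then $h_{j+1}\le h_j/2$, and $\eta_j$ is increasing. Take $T$ so large that $\eta_{J-1}\le1/2$. Set $\Delta_i=\eta_j$ for $2^j<i\le2^{j+1}$, and $\Delta_i=1$ for $i>2^J$.

In $\Delta\vee\eta_j$, the entries equal to $\eta_j$ contribute between $h_j$ and $2h_j$ to $H$. The entries equal to the $l$th larger value contribute at most $2^{-l}h_j$. This includes the entries equal to $1$, since there are fewer than $2^J\le h_{J-1}/2$ of them. Therefore $H(\Delta\vee\eta_j)\le3h_j$.

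The gap entropy is at most the entropy of the split of $H$ among distinct values. By Gibbs' inequality,
$$\mathsf{Ent}(\Delta\vee\eta_j)\le\sum_{l\ge0}2^{-l}(l+1)\ln2<3.$$
It follows that $\mathsf T_\psi(\Delta\vee\eta_j,x_j)\le6h_jx_j\psi(x_j)=T$, so $f_T(\Delta\vee\eta_j)\ge x_j$. Hence
$$\mathsf K(f_T)\ge\sum_{j<J}2^j\frac{x_j}{\eta_j^2}=\frac T6\sum_{j<J}\frac1{\psi(x_j)}\ge\frac{T\Psi_n}{12}.$$

Finally, since $\psi$ is monotone, $\sup_n\Psi_n$ is finite exactly when the integral converges. ∎

**Proof of Theorem 1.7.** *Part 1.* Cut the algorithm off after $T$ samples. Fix $\Delta$, and modify the instance $I$ of Lemma 4.1 by setting $\mu_2=0$. This tied instance is a limit of instances where arm $1$ is best, and also of instances where arm $2$ is best. Probabilities for the truncated run are continuous in the means. So on $I$ the algorithm halts within $T$ samples with probability at most $0.02$.

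Raising any arm $i\ge2$ to $\eta\in[\Delta_i,1]$ still yields a gap vector at least $\Delta\vee\eta$, because $\Delta_2\le\eta$. Apply Lemma 2.1 to the event of not halting. As in Lemma 4.1, this gives $w_i(\Delta)\le8\,\mathbb E_I\tau_i$, so $\mathsf K(f)\le8T$.

Wherever $f>0$, the truncated algorithm errs with probability at most $0.01+e^{-3}<0.06$. Lemma 4.2 and (2) then give $\mathsf E(f)\le34T$. Theorem 1.4 finishes the proof.

*Part 2.* For $k=1,2,\dots$, run $\mathsf{TargetElim}(f_{T_k},\ell_k,C_12^k)$ with $\ell_k=\ln(2k^2/\delta)$. Stop at the first run that returns an arm. By Proposition 3.4, a wrong arm is returned with probability at most $\sum_ke^{-\ell_k}<\delta$.

Let $k$ be the least index with $2^k\ge20\Psi_n\mathsf T_\psi(\Delta,x)$ and $2^k\ge\ell_kH$. If run $k$ is reached, it returns an arm with probability at least $1-e^{-x}$. The second condition holds once $2^k$ exceeds a constant multiple of $H(\ln\delta^{-1}+\ln\ln(eH))$. The first $k$ runs take $O(2^k)$ samples, which gives the stated bound. Letting $x\to\infty$ shows that the algorithm halts almost surely. ∎

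## 6 Concluding Remarks

Theorem 1.4 reduces the attainability of any monotone, gap-dependent guarantee to the evaluation of two suprema. Our constants are large, and we have not optimized them. The theorem does not cover guarantees that use the absolute location of the means or that are not monotone.

Two questions remain. The first is whether the term $H\ln\ln(eH)$ in Theorem 1.7 can be replaced by the two-arm term $\Delta_2^{-2}\ln\ln\Delta_2^{-1}$, as it can for the expected sample complexity [1, 15]. The second is to find the corresponding formula for top-$k$ identification.
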